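# Learning from Two Noisy Annotators without Identifying Their Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning from noisy labels usually pass through an estimate of the noise transition matrix. They therefore inherit the conditions that make this matrix identifiable, such as anchor points, symmetry, separated classes or a third annotator. We show that this step can be avoided. Consider two conditionally independent annotators, each correct more than half of the time on every class, whose transition matrices are unknown and may be different and asymmetric. Suppose the class distribution is known. We: (i) prove that the clean risk of a classifier on each class is the point at which an observable zero-sum game becomes fair, even when the matrices are not identifiable; (ii) deduce that, at a fixed noise level, $O((d+C)/\varepsilon^2)$ twice-labelled samples suffice to learn any hypothesis class of complexity $d$ over $C$ labels, with no condition on the features or the class frequencies; and (iii) determine the minimax rate when only part of the data is labelled twice, up to constants whenever the noise level or $C$ is fixed.

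## 1. Introduction

Training labels are usually produced by people, and people make mistakes. If the probabilities of these mistakes are known, a corrected loss restores the usual guarantees of empirical risk minimization [16, 17]. In practice they are unknown, and what can be measured is how often annotators agree.

Bucarelli et al. [6] proposed to base learning guarantees on this agreement. They assume that the class distribution is known and that annotators are conditionally independent and right more often than not. They then recover the transition matrix as a matrix square root. This requires all annotators to share one matrix, which must be symmetric and must commute with the diagonal matrix of class probabilities. In particular, two classes may be confused only if they are equally frequent. Asymmetric and differing annotators are left open.

The obstacle is that, without these restrictions, two annotators do not always determine their transition matrices. Features help when they separate the classes, but the resulting bounds deteriorate as classes become hard to tell apart.

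We bypass this obstacle by estimating the risk directly. We show that the clean risk of every classifier is a Lipschitz function of the observable distribution, including where the transition matrices are not identifiable. The Lipschitz constant depends only on the accuracy of the annotators.

**Motivation and Contributions:** We ask whether a second annotator can replace knowledge of the noise in distribution-free learning, and how many second labels this takes. Our contributions are the following:

- **i.** We estimate the clean risk uniformly over any hypothesis class, with a sample size linear in the number of classes (Theorem 4.3). For $d\ge C$ and a fixed noise level, this is the order needed with clean labels.
- **ii.** We build a valid corrected loss from a number of twice-labelled samples that does not depend on the hypothesis class (Theorem 4.6).
- **iii.** We prove minimax lower bounds that match when the noise level or the number of classes is fixed (Theorem 4.8).
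- **iv.** We show that the agreement matrix alone cannot replace the second labels. If the class distribution is unknown, a third annotator is necessary and sufficient (Sections 5 and 6).

## 2. Related works

Three lines of work are relevant: i) loss correction, ii) identification from several annotators and iii) risk estimation without clean labels.

**Loss Correction** The backward loss of [16, 17] is unbiased when the transition matrix is known. The matrix is estimated from anchor points in [17] and from the agreement matrix in [6]. With one label per sample and unknown noise, the Bayes classifier is in general not identifiable, even given the class distribution [3]. We also output a backward loss, but our correction matrix need not approximate the true one.

**Identification from Several Annotators** In the Dawid–Skene model [7], three informative annotators identify the transition matrices [1, 13, 15], and spectral methods give finite-sample bounds [22]. For two classes, two annotators suffice given two subpopulations with different class proportions [10]. Hanada and Futami [8] form these subpopulations from the scores of a binary classifier and obtain rates under a separation condition. The multiclass guarantees of [11] use near-anchor points or sufficiently scattered factors. Our bounds involve no such condition.

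**Risk Estimation without Clean Labels** The closest result is that of Steinhardt and Liang [19], who estimate risk from three conditionally independent views. They do not assume a known class distribution. Their sample size is polynomial in $C$, in the inverse of the smallest class probability, and in the inverse of the smallest singular value of each view. Here the third view is the classifier, and its singular value may be zero.

It is classical that class-conditional means are eigenvalues of an observable matrix pencil [9]. They are usually assigned to classes through the eigenvectors, which requires distinct eigenvalues. We make the assignment through a game, borrowing a device from the analysis of von Neumann's growth model [12]. Penalized minimax estimation of well-identified functionals of poorly identified parameters is studied, for other models, in [4].

## 3. Problem formulation

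### 3.1. Notation

The label set is $[C]=\{1,\dots,C\}$ with $C\ge2$, and $e_i$ is the $i$-th canonical vector. We write $\alpha(l)$ for the $l$-th entry of a vector, $\|\cdot\|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the entrywise inner product of matrices. We assume throughout that suprema are measurable and that minima over hypothesis classes are attained.

### 3.2. Background

The pair $(x,y)$ has an arbitrary distribution, with $\nu_i=\mathbb P(y=i)$. The loss $\ell$ takes values in $[0,1]$, and predictions may lie in any set. For $f$ in a hypothesis class $\mathcal F$, let

$$\lambda_i(f)=\mathbb E[\ell(f(x),i)\mid y=i],\qquad R(f)=\sum_i\nu_i\lambda_i(f).$$

If $\nu_i=0$, we give $\lambda_i(f)$ any value in $[0,1]$.

For a sample size $m$, let $d_{\mathcal F}$ be the logarithm of the largest covering number of $\mathcal F$, over all $x_1,\dots,x_m$, at radius $1/\sqrt m$ in the distance

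$$\frac1m\sum_{j=1}^m\max_i|\ell(f(x_j),i)-\ell(f'(x_j),i)|.$$

Thus $d_{\mathcal F}\le\ln|\mathcal F|$. For the 0–1 loss and Natarajan dimension $N$, we have $d_{\mathcal F}\le N\ln(mC^2)$ [18].

The label $y$ is never observed. Two annotators supply labels $a$ and $b$.

**Assumption 1.** *There are row-stochastic matrices $A,B$ with $\mathbb P(a=k,b=l\mid x,y=i)=A_{ik}B_{il}$.*

**Assumption 2.** *For some $\gamma>0$, all diagonal entries of $A$ and $B$ are at least $(1+\gamma)/2$.*

**Assumption 3.** *The class distribution $\nu$ is known.*

The learner knows none of $A$, $B$ and $\gamma$. These assumptions do not identify the noise.

**Example 1.** Take three equiprobable classes with the same feature distribution, which the annotators confuse only with each other. Let $P$ be the cyclic permutation matrix on them, and let $T=(2I+P)/3$. Since $T^\top T=TT^\top$, the law of $(x,a,b)$ is the same whether both annotators use $T$ or both use $T^\top$ on these classes. The remaining classes may be arbitrary.

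#### 3.2.1 Scenario I

We observe $m$ independent samples $(x_j,a_j,b_j)$. We write $\widehat{\mathbb E}$ for their empirical average.

#### 3.2.2 Scenario II

We also observe $n$ further independent samples $(x'_j,b'_j)$, labelled only once. This is the common case in which agreement is measured on a small subset.

#### 3.2.3 Objective

In both scenarios we want a classifier $\hat f$ with small excess risk $R(\hat f)-\min_{\mathcal F}R$, uniformly over all distributions and annotators that satisfy the assumptions.

## 4. Main Results

We first estimate the clean risk. We then use the estimate to learn, and finally study how tight the guarantees are.

### 4.1. Estimation of the clean risk

For each class define the box

$$K_i=\{\alpha\in[-1,1]^C:\alpha(i)=1\}.$$

**Lemma 4.1.** *Let $T$ be row-stochastic with diagonal entries at least $(1+\gamma)/2$. Then:*

1. *$(T\alpha)(i)\ge\gamma$ for every $\alpha\in K_i$;*
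2. *$T$ is invertible, and every row of $T^{-1}$ has $\ell_1$ norm at most $L=1/\gamma$;*
3. *$K_i$ contains a positive multiple of $T^{-1}e_i$.*

*Proof.* The first claim holds because $(T\alpha)(i)\ge T_{ii}-(1-T_{ii})$. If $v\ne0$ and $|v(k)|=\|v\|_\infty$, then $v/v(k)\in K_k$, so $(Tv)(k)/v(k)\ge\gamma$. Hence $\|Tv\|_\infty\ge\gamma\|v\|_\infty$, which gives the second claim (this is Varah's bound [21]). For $v=T^{-1}e_i$, the same inequality forces $k=i$ and $v(i)>0$, which gives the third. □

Consider a game in which one player chooses weights $\alpha$ for the first annotator's labels, and the opponent chooses weights $\beta$ for the second's. Its value is

$$V_i(f,\lambda)=\max_{\alpha\in K_i}\min_{\beta\in K_i}\mathbb E\big[(\ell(f(x),i)-\lambda)\,\alpha(a)\beta(b)\big].$$

The payoff matrix is the agreement matrix with each sample weighted by its loss minus $\lambda$, so it is observable.

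**Lemma 4.2.** *If $\nu_i>0$, then $V_i(f,\lambda)$ has the sign of $\lambda_i(f)-\lambda$. In particular, $\lambda_i(f)$ is its only zero.*

*Proof.* By Assumption 1 the payoff equals

$$\sum_{k:\nu_k>0}\nu_k\big(\mathbb E[\ell(f(x),i)\mid y=k]-\lambda\big)(A\alpha)(k)\,(B\beta)(k).\tag{1}$$

The second player can choose $\beta=tB^{-1}e_i$ for some $t>0$. The payoff is then $t\nu_i(\lambda_i(f)-\lambda)(A\alpha)(i)$, and $(A\alpha)(i)\ge\gamma$ for every $\alpha\in K_i$. So $V_i<0$ for $\lambda>\lambda_i(f)$, and $V_i\le0$ at equality. Choosing $\alpha$ proportional to $A^{-1}e_i$ gives the opposite inequalities. □

Either player can thus cancel all classes other than $i$, and neither can cancel class $i$. The value can be computed without knowing which strategies do the cancelling.

On data we add a penalty. Let $\tau=1/(2\sqrt{mC})$ and

$$\widehat V_i(f,\lambda)=\max_{\alpha\in K_i}\min_{\beta\in K_i}\Big\{\widehat{\mathbb E}\big[(\ell(f(x),i)-\lambda)\alpha(a)\beta(b)\big]-\tau\|\alpha\|^2+\tau\|\beta\|^2\Big\}.\tag{2}$$

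Let $\hat\lambda_i(f)$ be any $\lambda\in[0,1]$ such that

$$\big(\lambda=0\ \text{ or }\ \widehat V_i(f,\lambda)\ge0\big)\quad\text{and}\quad\big(\lambda=1\ \text{ or }\ \widehat V_i(f,\lambda)\le0\big).\tag{3}$$

Such a point exists because $\widehat V_i$ is 1-Lipschitz in $\lambda$. Problem (2) is concave–convex, so bisection meets (3) to any given tolerance in polynomial time. Our estimate of the risk is $\widehat R(f)=\sum_i\nu_i\hat\lambda_i(f)$, and only this last step uses $\nu$.

We allow the model to hold only approximately. Put

$$r(\delta)=6\sqrt{\frac{C+d_{\mathcal F}+\ln(1/\delta)}m}+2\xi .$$

**Theorem 4.3.** *Let Assumptions 1 and 2 hold. Suppose the $m$ samples are drawn independently from a law within total variation distance $\xi$ of the law of $(x,a,b)$. With probability at least $1-\delta$, for all $f\in\mathcal F$,*

$$|\widehat R(f)-R(f)|\le\sum_i\nu_i|\hat\lambda_i(f)-\lambda_i(f)|\le\frac{2\,r(\delta/2)}{\gamma^2}.$$

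*Proof.* See Appendix B.2. □

The bound contains no eigenvalue gap and no smallest class probability. It is also informative with far fewer samples than the matrices have entries. If the annotators are correlated or instance-dependent on a fraction $\xi$ of the data, the cost is at most $4\xi/\gamma^2$. From here on we take $\xi=0$.

### 4.2. Learning from noisy labels

#### 4.2.1 Minimizing the estimated risk

A minimizer of $\widehat R$ has excess risk at most twice the uniform estimation error. This settles Scenario I.

**Corollary 4.4.** *Under Assumptions 1–3, let $\hat f$ minimize $\widehat R$ over $\mathcal F$. With probability at least $1-\delta$,*

$$R(\hat f)-\min_{\mathcal F}R\le\frac{24}{\gamma^2}\sqrt{\frac{C+d_{\mathcal F}+\ln(2/\delta)}m}.$$

#### 4.2.2 A backward loss without the transition matrix

In Scenario II, each $C\times C$ matrix $W$ defines a corrected empirical risk on the once-labelled data:

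$$\widehat R_W(f)=\langle W,N(f)\rangle,\qquad N(f)_{li}=\frac1n\sum_{j=1}^n\mathbb 1(b'_j=l)\,\ell(f(x'_j),i).$$

The choice $W=B^{-1}$ gives the unbiased backward loss. Let

$$\varepsilon_0=\sup_{\mathcal F}|\widehat R_{B^{-1}}(f)-R(f)|$$

be the generalization gap of a learner who knows $B$.

Call a finite set $\mathcal G\subseteq\mathcal F$ *$\rho$-norming* if $\sup_{\mathcal F}|\langle W,N(f)\rangle|\le\rho\max_{\mathcal G}|\langle W,N(f)\rangle|$ for every $W$.

**Lemma 4.5.** *There is a 2-norming set of size at most $5^{C^2}$. If $N(\mathcal F)$ is closed, a $2C^2$-norming set of size at most $C^2$ can be computed with $O(C^4\log C)$ calls to an oracle that minimizes $\widehat R_W$ over $\mathcal F$.*

*Proof.* See Appendix B.3. □

We choose $\mathcal G$ from the once-labelled data and evaluate its members by the game. We then solve the linear program

$$\widehat W\in\arg\min_W\max_{f\in\mathcal G}|\widehat R_W(f)-\widehat R(f)|.$$

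**Theorem 4.6.** *Under Assumptions 1–3, with probability at least $1-\delta$,*

$$\sup_{\mathcal F}|\widehat R_{\widehat W}(f)-R(f)|\le(2\rho+1)\varepsilon_0+\frac{24\rho}{\gamma^2}\sqrt{\frac{C+\ln|\mathcal G|+\ln(2/\delta)}m}.$$

*A minimizer of $\widehat R_{\widehat W}$ has excess risk at most twice this bound.*

*Proof.* Condition on the once-labelled data, and let $\varepsilon_1$ be the bound of Theorem 4.3 for the class $\mathcal G$. The objective of the linear program is at most $\varepsilon_0+\varepsilon_1$ at $B^{-1}$, and hence also at $\widehat W$. Therefore $|\langle\widehat W-B^{-1},N(f)\rangle|$ is at most $2(\varepsilon_0+\varepsilon_1)$ on $\mathcal G$, and at most $2\rho(\varepsilon_0+\varepsilon_1)$ on $\mathcal F$. Adding $\varepsilon_0$ gives the claim. □

With either set from Lemma 4.5, the second term is bounded independently of $\mathcal F$.

### 4.3. Generalization gap bounds

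The bounds above involve the unknown $\gamma$. One aim of [6] was a guarantee that can be computed from the data, and the game provides one. Let $r=r(\delta/(C+1))$ and

$$U(f)=\sum_i\nu_i\max\{\lambda\in[0,1]:\widehat V_i(f,\lambda)\ge-r\},$$

where an empty maximum is 0. This quantity does not involve $\gamma$.

**Proposition 4.7.** *Under Assumptions 1–3, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$R(f)\le U(f)\le R(f)+(C+1)r/\gamma^2.$$

*Proof.* See Appendix B.4. □

We now turn to optimality. A *problem* consists of a feature space, a loss in $[0,1]$, a class distribution on $[C]$ and a class of at most $2^d$ hypotheses. Its minimax value is the smallest worst-case expected excess risk of any learner in Scenario II under Assumptions 1–3. The learner need not output a member of the class. Let $\mathcal M$ be the supremum of this value over all problems.

**Theorem 4.8.** *There are universal constants $c_1,c_2>0$ such that, for all integers $d\ge C\ge2$, $m\ge2$, $n\ge0$ and all $0<\gamma\le1/10$,*

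$$\mathcal M\le c_2\min\left\{1,\ \frac1\gamma\sqrt{\frac d{n+m}}+\frac1{\gamma^2}\sqrt{\frac{\min(d,C^2)}m}\right\},$$

$$\mathcal M\ge c_1\min\left\{1,\ \frac1\gamma\sqrt{\frac d{n+m}}+\frac1{\gamma^2}\sqrt{\frac Cm}+\sqrt{\frac{\min(d,C^2)}m}\right\}.$$

*The lower bound holds even for identical annotators, and its first two terms hold for the 0–1 loss.*

*Proof.* See Appendix B.5. □

The two bounds agree up to constants if $\gamma$ is fixed, if $C$ is fixed, or if $d=O(C)$. At a fixed noise level, excess risk $\varepsilon$ therefore takes $\Theta(d/\varepsilon^2)$ samples, of which $\Theta(\min(d,C^2)/\varepsilon^2)$ must be labelled twice.

## 5. Cohen's κ

For two balanced classes and symmetric noise, Cohen's $\kappa$ equals $\gamma^2$ [6]. In the binary instances used for Theorem 4.8, it lies between $5\gamma^2/3$ and $15\gamma^2$. On these instances the total sample size scales as $1/\kappa$, while the number of second labels scales as $1/\kappa^2$.

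Datasets often come with one label per sample and only a summary of agreement. Under symmetric noise this can be enough [6]. Without symmetry, neither $\kappa$ nor the full agreement matrix $M_{kl}=\mathbb P(a=k,b=l)$ suffices.

**Proposition 5.1.** *Let $C=3$, $\gamma=1/3$, $A=B$, and let $\nu$ be uniform. Any learner given only $M$ and the exact law of $(x,b)$ has expected excess 0–1 risk at least $1/12$ on some instance.*

*Proof.* Identify the labels with $\mathbb Z_3$, and let $x$ be uniform on $\mathbb Z_3$. In the first instance, $y-x$ is independent of $x$ with law $(\frac12,\frac13,\frac16)$. Each annotator reports $y+1$ with probability $1/3$ and $y$ otherwise. In the second instance, the law of $y-x$ is $(\frac13,\frac12,\frac16)$ and the wrong report is $y-1$.

In both instances $b-x$ is independent of $x$ with law $(\frac7{18},\frac7{18},\frac4{18})$. The agreement matrices coincide, as in Example 1. The Bayes classifiers are $x$ and $x+1$, and the two excess risks of any classifier sum to at least $1/6$. □

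## 6. Unknown class distribution

The estimates $\hat\lambda_i$ do not use Assumption 3, so two annotators always determine per-class recall and balanced error. They do not determine the overall risk.

**Proposition 6.1.** *Let $C=2$ and $\gamma=3/8$. Without Assumption 3, any learner given the exact law of $(x,a,b)$ has expected excess 0–1 risk at least $1/8$ on some instance.*

*Proof.* Use labels $\pm1$ and a constant feature. Let $\mathbb Ey=\mu\in\{\pm\frac14\}$ and $\mathbb E[a\mid y]=\mathbb E[b\mid y]=(y-\mu)/2$. For both values of $\mu$ we have $\mathbb Ea=\mathbb Eb=0$ and $\mathbb E[ab]=15/64$, so the observable laws agree. The two excess risks of any prediction sum to $1/4$. □

**Theorem 6.2.** *Suppose a third conditionally independent annotator, also satisfying Assumption 2, labels the $m$ samples. There is an estimate $\hat\nu$ such that, with probability at least $1-\delta$,*

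$$\tfrac12\|\hat\nu-\nu\|_1\le\frac{120}{\gamma^3}\sqrt{\frac{2C+\ln(4/\delta)}m}.$$

*Proof.* See Appendix B.6. □

Replacing $\nu$ by $\hat\nu$ changes $\widehat R$ by at most this amount. With three annotators and fixed $\gamma$, the rate of Corollary 4.4 therefore holds without Assumption 3.

## 7. Concluding remarks

Given the class distribution, a second annotator can replace knowledge of the noise in distribution-free learning. This removes the symmetry, homogeneity and commutativity conditions of [6], and it does not require the transition matrices to be identifiable.

**Limitations** The noise must be class-conditional and independent across annotators, up to the tolerance $\xi$. The bounds of Theorem 4.8 can differ by a factor of order $\min(\gamma^{-2},\sqrt C)$. The third term of the lower bound uses a loss for set-valued predictions, and we do not know whether it is needed for the 0–1 loss. The oracle-efficient method loses a factor of order $C^2$ in its bound. We report no experiments.

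# Supplementary Materials

## A. On the hypothesis of diagonal dominance

Assumption 2 can be replaced by other row-by-row prior knowledge that guarantees invertibility.

**Theorem A.1.** *Let $\mathcal P_1,\dots,\mathcal P_C$ be known compact connected sets of probability vectors. Let $\mathcal T$ be the set of matrices whose $i$-th row lies in $\mathcal P_i$ for every $i$. Suppose that all of them are invertible and that $A,B\in\mathcal T$. Let $L$ be the largest $\ell_1$ norm of a row of $T^{-1}$ over $T\in\mathcal T$, and let $\omega=\min_{\mathcal T}|\det T|/\max_{\mathcal T}|\det T|$.*

*Then, with $K_i=\operatorname{conv}\{T^{-1}e_i/L:T\in\mathcal T\}$, Theorem 4.3 holds without Assumption 2 and with $L^2/\omega$ in place of $\gamma^{-2}$.*

*Proof.* The determinant has constant sign on the connected set $\mathcal T$. Let $T,T'\in\mathcal T$, and let $T''\in\mathcal T$ be $T$ with its $i$-th row taken from $T'$. Cramer's rule gives

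$$(T'T^{-1}e_i)(i)=\det T''/\det T\ge\omega.$$

So $K_i$ is a compact subset of $[-1,1]^C$, and the three properties of Lemma 4.1 hold with $\omega/L$ in the first and $L$ in the second. Appendix B.2 uses nothing else about $K_i$ or the matrices. □

## B. Proofs

### B.1. A concentration lemma

We use two standard facts [5]. Suppose a function of $m$ independent variables changes by at most $2L/m$ when one variable changes. First, it exceeds its mean by more than $L\sqrt{2\ln(1/\delta)/m}$ with probability at most $\delta$. Second, the expected maximum of $J$ such functions exceeds their largest mean by at most $L\sqrt{2\ln J/m}$.

**Lemma B.1.** *Let $v_1,\dots,v_C\in\mathbb R^C$ and $t_1,\dots,t_C>0$ be nonrandom, with $\sum_i|v_i(l)|\le L$ and $t_i|v_i(l)|\le1$ for all $i,l$. Define*

$$Z_i(f)=\sup_{u\in[0,1],\ \alpha\in[-1,1]^C}\Big\{(\widehat{\mathbb E}-\mathbb E)\big[(\ell(f(x),i)-u)\alpha(a)v_i(b)\big]-\frac\tau{t_i}\|\alpha\|^2\Big\}+\tau t_i\|v_i\|^2 .$$

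*Then $Z_i(f)\ge0$, and $\sup_{\mathcal F}\sum_iZ_i(f)\le L\,r(\delta)$ with probability at least $1-\delta$. The same holds with $a$ and $b$ exchanged.*

*Proof.* Taking $\alpha=0$ shows that $Z_i\ge0$. The hypotheses give

$$\sum_it_iv_i(l)^2\le L\quad\text{for every }l.\tag{4}$$

Hence the last terms of the $Z_i$ sum to at most $\tau CL=\frac L2\sqrt{C/m}$.

For $\theta=(u_i,\alpha_i)_{i\le C}$ put

$$h_{f,\theta}(x,a,b)=\sum_i(\ell(f(x),i)-u_i)\alpha_i(a)v_i(b),\qquad q(\theta)=\tau\sum_i\frac{\|\alpha_i\|^2}{t_i}.$$

Since $|h_{f,\theta}|\le L$, replacing $\mathbb E$ by the expectation $\mathbb E'$ under the sampling law costs at most $2L\xi$. It remains to bound

$$\Phi=\sup_{f,\theta}\{(\widehat{\mathbb E}-\mathbb E')h_{f,\theta}-q(\theta)\}.$$

We symmetrize with independent uniform signs $\sigma_j$ and split the penalty between the two copies of the sample, as in [14]. This shows that the mean of $\Phi$ is at most twice the mean of $\sup_f\Psi_f$, where

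$$\Psi_f=\sup_\theta\Big\{\frac1m\sum_j\sigma_jh_{f,\theta}(x_j,a_j,b_j)-\frac{q(\theta)}2\Big\}.$$

Fix the sample and $f$, and let

$$z_i(u)=\frac1m\sum_j\sigma_j(\ell(f(x_j),i)-u)\,v_i(b_j)\,e_{a_j}.$$

Maximizing over all $\alpha_i\in\mathbb R^C$, and using convexity in $u$, gives

$$\Psi_f\le\sum_i\frac{t_i}{2\tau}\max_{u\in[0,1]}\|z_i(u)\|^2\le\sum_i\frac{t_i}{2\tau}\big(\|z_i(0)\|^2+\|z_i(1)\|^2\big).$$

Since $\ell^2+(1-\ell)^2\le1$, the last bracket has mean at most $\widehat{\mathbb E}[v_i(b)^2]/m$ over the signs. By (4),

$$\mathbb E_\sigma\Psi_f\le\frac L{2\tau m}=L\sqrt{C/m}.$$

Changing one sign changes $\Psi_f$ by at most $2L/m$. Replacing $f$ by its nearest point in a cover of size at most $e^{d_{\mathcal F}}$ changes $\Psi_f$ by at most $L/\sqrt m$. Therefore

$$\mathbb E_\sigma\sup_f\Psi_f\le\frac L{\sqrt m}\big(\sqrt C+\sqrt{2d_{\mathcal F}}+1\big).$$

Changing one sample changes $\Phi$ by at most $2L/m$. Collecting terms, with probability at least $1-\delta$,

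$$\sup_f\sum_iZ_i(f)\le\frac L{\sqrt m}\Big(\tfrac52\sqrt C+2+\sqrt{8d_{\mathcal F}}+\sqrt{2\ln(1/\delta)}\Big)+2L\xi .$$

We have $\frac52\sqrt C+2\le4\sqrt C$ for $C\ge2$. Cauchy–Schwarz finishes the proof, since $16+8+2<36$. □

### B.2. Proof of Theorem 4.3

Let $v_i=B^{-1}e_i$, and choose $t_i>0$ with $t_iv_i\in K_i$. By Lemma 4.1 these satisfy the hypotheses of Lemma B.1 with $L=1/\gamma$.

We bound (2) from above by taking $\beta=t_iv_i$. By (1), the population payoff is then $t_i\nu_i(\lambda_i(f)-\lambda)(A\alpha)(i)$, with $(A\alpha)(i)\ge\gamma$. Hence

$$\widehat V_i(f,\lambda)/t_i\le Z_i(f)-\gamma\nu_i(\lambda-\lambda_i(f))\qquad\text{for }\lambda\in[\lambda_i(f),1].\tag{5}$$

If $\hat\lambda_i(f)>\lambda_i(f)$, then $\hat\lambda_i(f)>0$. By (3), the left side of (5) is then nonnegative at $\lambda=\hat\lambda_i(f)$. Since $Z_i\ge0$, in all cases

$$\gamma\nu_i\big(\hat\lambda_i(f)-\lambda_i(f)\big)_+\le Z_i(f).$$

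Define $v_i'$, $t_i'$ and $Z_i'$ from $A$ in the same way, with $a$ and $b$ exchanged. We bound (2) from below by taking $\alpha=t_i'v_i'$. Since $-\beta\in[-1,1]^C$, we get

$$\widehat V_i(f,\lambda)/t_i'\ge\gamma\nu_i(\lambda_i(f)-\lambda)-Z_i'(f)\qquad\text{for }\lambda\in[0,\lambda_i(f)].$$

If $\hat\lambda_i(f)<\lambda_i(f)$, the left side is nonpositive at $\hat\lambda_i(f)$ by (3). So $\gamma\nu_i(\lambda_i(f)-\hat\lambda_i(f))_+\le Z_i'(f)$.

Summing over $i$ and applying Lemma B.1 twice gives the bound $2L\,r(\delta/2)/\gamma$. □

If the inequalities in (3) hold only up to a tolerance $\zeta$, the same argument adds at most $C\zeta/\gamma^2$, because $t_i,t_i'\ge\gamma$.

### B.3. Proof of Lemma 4.5

The span of $N(\mathcal F)$ has dimension $k\le C^2$, and the case $k=0$ is trivial. The closed convex hull $Q$ of $\pm N(\mathcal F)$ is the unit ball of a norm on this span.

Choose $\mathcal G$ maximal subject to the points $N(f)$, $f\in\mathcal G$, being at pairwise distance more than $1/2$. The balls of radius $1/4$ around them are disjoint and lie in $\frac54Q$, so $|\mathcal G|\le5^k$. Every point of $N(\mathcal F)$ is within $1/2$ of $N(\mathcal G)$. Thus $s=\sup_{\mathcal F}|\langle W,N(f)\rangle|=\sup_Q|\langle W,\cdot\rangle|$ satisfies

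$$s\le\max_{\mathcal G}|\langle W,N(f)\rangle|+s/2,$$

which proves the first claim.

For the second we use the barycentric spanner theorem of [2]. Given a compact set spanning $\mathbb R^k$ and a linear optimization oracle for it, one can find $k$ of its points such that every point of the set is a linear combination of them with coefficients in $[-2,2]$. This takes polynomial time and $O(k^2\log(k+1))$ oracle calls. Such points are $2k$-norming.

The span itself can be found with $O(C^4)$ calls. Optimize along both signs of each vector in a basis of the orthogonal complement of the points found so far, and repeat until no new direction appears. □

### B.4. Proof of Proposition 4.7

Fix $i$ and let $\alpha^*=t_i'v_i'\in K_i$. Apply Lemma B.1, with $a$ and $b$ exchanged, to the family whose $i$-th vector is $\alpha^*$ and whose other vectors are zero, taking all scales and $L$ equal to 1. At $\lambda=\lambda_i(f)$, the population payoff of $\alpha^*$ is zero against every $\beta$. So, outside an event of probability $\delta/(C+1)$, we have $\widehat V_i(f,\lambda_i(f))\ge-r$ for all $f$.

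If this holds for every $i$, then each maximum $\lambda_i^+$ in the definition of $U$ is at least $\lambda_i(f)$. Hence $U\ge R$.

Next, (5) and $t_i\ge\gamma$ give $\gamma\nu_i(\lambda_i^+-\lambda_i(f))\le Z_i(f)+r/\gamma$. One more application of Lemma B.1 gives $\sum_iZ_i(f)\le r/\gamma$. Summing over $i$ proves the upper bound. □

### B.5. Proof of Theorem 4.8

**Upper bound.** If $d\le C^2$, integrate the tail bound of Corollary 4.4. Otherwise, treat $\lfloor m/2\rfloor$ of the twice-labelled samples as once-labelled, so that $n'\ge(n+m)/3$ once-labelled samples are available. The backward loss with $W=B^{-1}$ is unbiased and bounded by $1/\gamma$ in absolute value. Hence $\mathbb E\varepsilon_0\le\gamma^{-1}\sqrt{2\ln(2|\mathcal F|)/n'}$. Apply Theorem 4.6 with $\rho=2$ and $\ln|\mathcal G|\le C^2\ln5$, and integrate.

**Lower bound.** We apply Assouad's method [20] to three families of instances. Each is indexed by a sign vector $\sigma$ and has a parameter $\varepsilon\le1/8$. In each, flipping one coordinate of $\sigma$ will change the law of the data by at most $1/2$ in Kullback–Leibler (KL) divergence. By Pinsker's inequality, any guess of a coordinate of a uniformly random $\sigma$ is then wrong with probability at least $1/4$. We will deduce $\mathcal M\ge\varepsilon/8$ in each case. Unused classes have probability zero and are labelled without error.

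*Setting for families I and II.* Let $k=\lfloor C/2\rfloor$. The classes are pairs $(p,s)\in[k]\times\{\pm1\}$. The feature $x=(p,j,z)$ is uniform on $[k]\times[d]\times\{0,1\}$. Put $u=j$ in family I and $u=p$ in family II. The true label is $(p,s)$, where

$$\mathbb E[s\mid x]=\sigma_u\varepsilon\ \text{ if }z=1,\qquad\mathbb E[s\mid x]=\tfrac12-\sigma_u\varepsilon\ \text{ if }z=0.$$

Thus $\mathbb E[s\mid p]=1/4$, and $\nu$ does not depend on $\sigma$.

Let $\mathcal F$ consist of the Bayes classifiers for the 0–1 loss, of which there are at most $2^d$. When $z=1$, any prediction other than $(p,\sigma_u)$ costs at least $\varepsilon$. The KL condition therefore gives average excess risk at least $\frac12\cdot\frac14\cdot\varepsilon$.

Each annotator reports $p$ correctly, together with a sign whose mean given $y$ is $w_p(s-\frac14)$. We take

$$w_p=2\gamma\ \text{ in family I},\qquad w_p=\frac{2\gamma}{1-4\sigma_p\varepsilon}\ \text{ in family II}.$$

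In both cases $4\gamma/3\le w_p\le4\gamma$. So Assumption 2 holds, and each sign has conditional probability at least $1/4$. Writing $a,b$ for the reported signs,

$$\mathbb E[a\mid x]=\mathbb E[b\mid x]=(-1)^z\,\frac{w_p(1-4\sigma_u\varepsilon)}4,\qquad\mathbb E[ab\mid x]=w_p^2\Big(\frac{17}{16}-\frac{\mathbb E[s\mid x]}2\Big).\tag{6}$$

For $C=2$ this gives $\kappa=15w_1^2/16$, as used in Section 5.

Suppose that flipping $\sigma_u$ changes the two quantities in (6) by $\Delta_1$ and $\Delta_2$. The four values of $(a,b)$ have probabilities

$$\tfrac14\big(1+a\,\mathbb E[a\mid x]+b\,\mathbb E[b\mid x]+ab\,\mathbb E[ab\mid x]\big)\ge\tfrac1{16}.$$

Bounding KL by the $\chi^2$ divergence, the conditional KL divergence is at most $8\Delta_1^2+4\Delta_2^2$.

*Family I.* Here $|\Delta_1|=4\gamma\varepsilon$ and $|\Delta_2|=4\gamma^2\varepsilon$. Even if all $n+m$ samples are labelled twice, the total divergence is at most $129(n+m)\gamma^2\varepsilon^2/d$. We may take

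$$\varepsilon=\min\Big\{\frac18,\ \frac1{17\gamma}\sqrt{\frac d{n+m}}\Big\}.$$

*Family II.* Here $\Delta_1=0$, so the law of the once-labelled samples does not depend on $\sigma$. The bracket in (6) is at most $9/8$ and changes by $\varepsilon$. The factor $w_p^2$ is at most $16\gamma^2$ and changes by $64\gamma^2\varepsilon/(1-16\varepsilon^2)^2\le\frac{1024}9\gamma^2\varepsilon$. Hence $|\Delta_2|\le144\gamma^2\varepsilon$, and the total divergence is at most $288^2m\gamma^4\varepsilon^2/k$. We may take

$$\varepsilon=\min\Big\{\frac18,\ \frac1{408\gamma^2}\sqrt{\frac km}\Big\}.$$

*Family III.* For $C\le3$, the second term of the lower bound dominates the third. So let $C\ge4$, $k=\min(\lfloor C/4\rfloor,\lfloor\sqrt d\rfloor)$ and $\sigma\in\{\pm1\}^{k\times k}$.

There are $2k$ *source* classes $(p,z)$ and $2k$ further *sink* classes $[j,s]$, with $p,j\in[k]$ and $z,s\in\{\pm1\}$. The feature $x=(p,z)$ is uniform. Given $x$, the label is the source $(p,z)$ with probability $1/2$, and the sink $[j,s]$ with probability $(1+sz\sigma_{pj}\varepsilon)/(4k)$. Each of these $4k$ classes has probability $1/(4k)$.

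The annotators report sinks correctly. On the source $(p,z)$ they are correct with probability $3/4$, and report $[j,s]$ with probability $(1-4sz\sigma_{pj}\varepsilon)/(8k)$. Then $\mathbb P(b=[j,s]\mid x)=5/(16k)$, so the law of the once-labelled samples again does not depend on $\sigma$.

Reveal $y$ as well on the twice-labelled samples. By the chain rule and the $\chi^2$ bound, flipping $\sigma_{pj}$ gives total divergence at most

$$\frac mk\left(\frac{2\varepsilon^2}{k(1-\varepsilon^2)}+\frac12\cdot2\cdot\frac{16\varepsilon^2}{k(1-16\varepsilon^2)}\right)\le\frac{24m\varepsilon^2}{k^2}.$$

We may take $\varepsilon=\min\{\frac18,\ k/(7\sqrt m)\}$.

A prediction is a vector $\pi\in\{\pm1\}^k$, which selects one sink from each pair. Its loss is $\mathbb 1(\pi_j\ne s)$ on $[j,s]$ and zero on sources. Let $\mathcal F$ consist of the $2^{k^2}\le2^d$ optimal rules $(p,z)\mapsto(z\sigma_{pj})_j$. Given $x$, each wrong coordinate costs $\varepsilon/(2k)$. Each of the $k$ coordinates is wrong with probability at least $1/4$, so the average excess risk is at least $\varepsilon/8$.

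Taking the largest of the three values of $\varepsilon$ proves the lower bound. □

### B.6. Proof of Theorem 6.2

Let $c$ be the third label, and treat it as the feature. For each $S\subseteq[C]$, consider a hypothesis whose loss is $\mathbb 1(c\in S)$ on every class. Its class-conditional risk $\lambda_i(S)$ is the mass that row $i$ of the third transition matrix gives to $S$. It is at least $(1+\gamma)/2$ for $i\in S$, and less than $1/2$ otherwise.

Let $\varepsilon=12\gamma^{-2}\sqrt{(2C+\ln(4/\delta))/m}$. By Theorem 4.3 and Hoeffding's inequality, with probability at least $1-\delta$ every $S$ satisfies

$$\sum_i\nu_i|\hat\lambda_i(S)-\lambda_i(S)|\le\varepsilon,\qquad|(\widehat{\mathbb E}-\mathbb E)\mathbb 1(c\in S)|\le\varepsilon .$$

For $i\notin S$, replace $\hat\lambda_i(S)$ by $\min(\hat\lambda_i(S),1/2)$. This does not increase its error.

Let $\hat\nu$ minimize $\max_S|\sum_i\nu_i'\hat\lambda_i(S)-\widehat{\mathbb E}\mathbb 1(c\in S)|$ over probability vectors $\nu'$. The objective is at most $2\varepsilon$ at $\nu$. Hence $\sum_i(\nu_i-\hat\nu_i)\hat\lambda_i(S)\le4\varepsilon$ for every $S$.

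Take $S=\{i:\nu_i>\hat\nu_i\}$ and $\Delta=\frac12\|\hat\nu-\nu\|_1$. Since $0<\nu_i-\hat\nu_i\le\nu_i$ on $S$, the terms with $i\in S$ sum to at least $\Delta(1+\gamma)/2-\varepsilon$. The other terms sum to at least $-\Delta/2$. Therefore $\Delta\le10\varepsilon/\gamma$. □
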